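\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\DeclarePairedDelimiterX{\scp}[2]{\langle}{\rangle}{#1, #2}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Random-Plane Iteration Converges Globally at Its Optimal Local Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-plane iteration estimates the norm of a matrix $A$ with $d$ columns without applying $A^*$. Bresch and Melnyk proved that it converges linearly in expectation, but their global factor differs from one by at most $(\delta/\Delta)^{(d-2)/2}$, where $\delta$ and $\Delta$ are the spectral gap and the spectral width of $A^*A$. We prove that the asymptotic factor is at most $1-\delta/((d-1)\Delta)$, a value that is attained. Up to logarithmic factors, the same rate holds from the first step with prefactor $3\Delta$. We also obtain a gap-free bound of order $d\Delta/k$, up to logarithms, for the expected error after $k$ steps.
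\end{abstract}

\noindent\textbf{AMS Classification:} 65F35, 65F15, 68W20

\noindent\textbf{Keywords:} Operator norm, stochastic Rayleigh--Ritz, zeroth-order method, saddle points, optimal linear rate, gap-free bound

\section{Introduction}

The squared operator norm of a real matrix $A$ with $d$ columns is the largest eigenvalue of $M\coloneqq A^*A$,
\begin{equation}\label{eq:prob}
\norm{A}^2=\max_{w\neq0}\rho(w),\qquad
\rho(w)\coloneqq\frac{\scp{w}{Mw}}{\norm{w}^2}=\frac{\norm{Aw}^2}{\norm{w}^2}.
\end{equation}
The power and Lanczos methods solve \eqref{eq:prob} from a random start at well-understood rates \cite{KW}, but they apply $A^*$, which a black-box implementation of $A$ need not provide. Bresch, Lorenz, Schneppe and Winkler \cite{BLSW} therefore proposed to maximize $\rho$ repeatedly over the plane spanned by the current iterate and a random direction. This needs only forward evaluations. The method and its extensions to generalized Rayleigh quotients converge almost surely \cite{BLSW,BMSS,B}.

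The strongest rates known to us are due to Bresch and Melnyk \cite{BM}. They prove a nearly optimal contraction close to the leading eigenvector. To reach this region, their analysis waits for a single direction that points almost at the solution. The resulting global rate deteriorates exponentially with $d$. Their experiments show much faster convergence, and they ask for a better global rate.

The obstacle is that nonleading eigenvectors are critical points of $\rho$. General results on random search do not remove it. The analysis of random pursuit \cite{SMG} assumes convexity. The escape bound for standard random search in \cite{LOS} is exponential in the dimension, and the efficient methods in \cite{LOS,RTL} use a curvature search or added isotropic noise. In the random-plane iteration, the size of a typical step vanishes together with the residual.

We analyze the unmodified iteration and show that the optimal local factor identified in \cite{BM} also bounds the global asymptotic factor. We further show that, up to logarithms, the number of steps needed is linear in $d$.

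Our proofs draw on several earlier ideas. Linearization at a saddle point by random matrix products was used for coordinate descent in \cite{CLL,CLL2}. Negative moments of a linearized random flow appear in \cite{BS}, and the link between escape rates and unstable determinants goes back to \cite{BR}. The comparison of two runs that are separated along the most unstable direction comes from the analysis of perturbed gradient descent in \cite{JNGKJ}.

Sec.~\ref{sec:prelim} recalls the algorithm and Sec.~\ref{sec:main} states the main theorem. The optimal rate is proved in Sec.~\ref{sec:rate}. Sec.~\ref{sec:uniform}, which is independent of Sec.~\ref{sec:rate}, contains the nonasymptotic bounds.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Algorithm.}
Let $v^0,x^0,x^1,\dots$ be independent and uniform on the unit sphere $\sphere^{d-1}$. The iteration is
\begin{equation}\label{eq:plane}
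v^{k+1}\in\argmax\{\rho(w): w\in\spn\{v^k,x^k\},\ \norm{w}=1\},
\end{equation}
where $v^k$ is kept if it is a maximizer. Signs of iterates are immaterial. In \cite{BLSW,BM}, $x^k$ is replaced by its normalized projection $\hat x^k$ onto $(v^k)^\perp$, which gives the same plane. We write $\PP_v$ and $\EE_v$ for the chain started at a fixed $v$, and $\EE[Y;\mathcal A]\coloneqq\EE[Y\mathbf 1_{\mathcal A}]$. The letter $g$ denotes a standard Gaussian vector.

\paragraph{Spectrum and Errors.}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$. Coordinates refer to a corresponding orthonormal eigenbasis $u_1,\dots,u_d$. We assume $\Delta\coloneqq\lambda_1-\lambda_d>0$ and let $\delta$ be the distance from $\lambda_1$ to the next distinct eigenvalue. The set of leading unit eigenvectors is $\mathcal U$. Put $\varepsilon(w)\coloneqq\lambda_1-\rho(w)$ and, for unit vectors, $r(v)\coloneqq Mv-\rho(v)v$. We abbreviate
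\[
\rho_k\coloneqq\rho(v^k),\qquad \varepsilon_k\coloneqq\varepsilon(v^k),\qquad r^k\coloneqq r(v^k),\qquad \alpha_k\coloneqq\scp{v^k}{u_1}.
\]
Note that $\rho_{k+1}\ge\max\{\rho_k,\rho(x^k)\}$ and $\norm{r^k}\ge\varepsilon_k|\alpha_k|$.

\paragraph{The Subproblem.}
If $\norm{x}=1$ and $\rho(x)<\rho(w)$, then $\rho$ attains its maximum $\rho'$ on $\spn\{w,x\}$ at a vector $w'=w+tx$, and $(M-\rho'I)w'$ is orthogonal to the plane. Evaluating the quadratic form of $M-\rho'I$ at $w=w'-tx$, we get
\begin{equation}\label{eq:line}
\scp{x}{(M-\rho'I)w'}=0,\qquad (\rho'-\rho(w))\norm{w}^2=t^2(\rho'-\rho(x)).
\end{equation}

\paragraph{Known Rates.}
The characteristic equation of the $2\times2$ subproblem and the identity $\norm{r(v)}^2=\sum_i(\lambda_1-\lambda_i)^2v_i^2-\varepsilon(v)^2$ give
\begin{equation}\label{eq:basic}
\rho_{k+1}-\rho_k\ge\frac{\scp{r^k}{\hat x^k}^2}{\Delta}\ge\frac{\scp{r^k}{x^k}^2}{\Delta},\qquad
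\varepsilon_k(\delta-\varepsilon_k)\le\norm{r^k}^2\le\Delta\varepsilon_k .
\end{equation}
Averaging over $\hat x^k$ yields
\begin{equation}\label{eq:local}
\EE[\varepsilon_{k+1}\mid v^k]\le\Bigl(1-\frac{\delta-\varepsilon_k}{(d-1)\Delta}\Bigr)\varepsilon_k .
\end{equation}
Moreover, $\dist(v^k,\mathcal U)^2\le2\varepsilon_k/\delta$. These estimates are \cite[Lem.~2.1, Lem.~2.2, Cor.~2.9]{BM}, and their proofs apply to a multiple $\lambda_1$ as well. The main theorem of \cite{BM} assumes that $\lambda_1$ is simple. For each $\eta\in(0,1)$ it gives $\EE[\varepsilon_k]\le C\varrho^k$ with an explicit factor
\[
\varrho\ge\max\Bigl\{1-\frac{(1-\eta)\delta}{(d-1)\Delta},\ 1-p_{\mathrm{cap}}\Bigr\},\qquad
p_{\mathrm{cap}}\le\Bigl(\frac{\eta\delta}{\Delta}\Bigr)^{(d-2)/2},
\]
where $p_{\mathrm{cap}}$ is the measure of two spherical caps.

\subsection{Main Contributions}\label{sec:main}

We remove both the cap probability and the loss $1-\eta$ from the rate.

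\begin{theorem}[Main Theorem]\label{thm:main}
Let $d\ge3$. The iteration \eqref{eq:plane} satisfies
\[
\EE[\varepsilon_k]\le C\varrho^k,\qquad
\EE\bigl[\norm{r^k}^2\bigr]\le C\Delta\varrho^k,\qquad
\EE\bigl[\dist(v^k,\mathcal U)^2\bigr]\le\frac{2C}{\delta}\varrho^k,\qquad k\ge0,
\]
with either of the following choices.
\begin{enumerate}[\upshape(i)]
\item Any $\varrho\in(q_0,1)$, where
\[
q_0\coloneqq1-\frac{\delta}{(d-1)\Delta},
\]
and a constant $C$ depending on $\varrho$ and on the spectrum of $M$.
\item $C=3\Delta$ and $\varrho=\exp\bigl(-c/(L\log^{30}L)\bigr)$, where $L=d\Delta/\delta$ and $c>0$ is an absolute constant.
\end{enumerate}
Furthermore, with an absolute constant $C'$ and regardless of $\delta$,
\begin{equation}\label{eq:gapfree}
\EE[\varepsilon_k]\le C'\,\frac{d\,\Delta\log^{31}k}{k},\qquad k\ge3 .
\end{equation}
\end{theorem}

The value $q_0$ cannot be lowered in general, since $\EE[\varepsilon_k]=q_0^k\,\EE[\varepsilon_0]$ if $\lambda_2=\dots=\lambda_d$ \cite[Ex.~2.4]{BM}. For every ratio $\delta/\Delta$ and $d\ge5$, Prop.~\ref{prop:lower} shows that $1-q_0$ is optimal up to the factor $2(d-1)/(d-4)$. Hence the rate in (ii) is optimal up to logarithms. The constant in (i) comes from a compactness argument and is not explicit. The constants and logarithmic powers in (ii) are not optimized, and for small $d$ the explicit bound of \cite{BM} can be numerically better.

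For (i), we bound the probability of staying near a saddle point by an inverse determinant of the linearized iteration. Gaussian integration by parts shows that its expectation contracts by $q_0$ in every step. For (ii), we start two runs at mirror images with respect to $u_1^\perp$ and give them the same directions. They separate exponentially fast, so one of them makes progress. By symmetry, each does so with probability at least about one half.

It suffices to prove the bounds for $\varepsilon_k$. The iteration is invariant under scaling of $M$, so \emph{we assume $\Delta=1$ from now on.}

\section{Global Convergence at the Optimal Rate}\label{sec:rate}

Constants in this section may depend on $M$.

\subsection{Linearization at a Saddle Point}

Fix an eigenvalue $\lambda\in(\lambda_d,\lambda_1)$ and put $B\coloneqq M-\lambda I$. Let $V_+$ and $V_-$ be the positive and negative spectral subspaces of $B$, let $V\coloneqq V_+\oplus V_-$ and $m\coloneqq\dim V_+$. Define
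\[
z(v)\coloneqq|B|^{1/2}v\in V,\qquad
[z,z']\coloneqq\scp{z_+}{z'_+}-\scp{z_-}{z'_-},\qquad
G_\xi z\coloneqq z-\frac{[\xi,z]}{[\xi,\xi]}\,\xi .
\]
Then $[z(v),z(w)]=\scp{v}{Bw}$ and $\norm{z(v)}\le\norm{v}$. With $\xi^k\coloneqq z(x^k)$, set
\[
\Pi_n\coloneqq G_{\xi^{n-1}}\cdots G_{\xi^0},\qquad
\mathcal A_n\coloneqq\{[\xi^k,\xi^k]<0\text{ for all }k<n\}.
\]
As we shall see, $\Pi_n$ describes the iteration near $\ker B$ on $\mathcal A_n$. Outside $\mathcal A_n$, some direction almost surely lifts the objective above $\lambda$. Both objects depend only on the lines $\RR\xi^k$, so we may replace $x^k$ by a Gaussian vector when convenient.

We first show that one step rarely moves much closer to $\ker B$.

\begin{lemma}\label{lem:negative}
For $0<p<m$ there is $C_p$ such that, for all unit $v$ and all $z\in V$,
\[
\EE_v\bigl[\norm{z(v^1)}^{-p}\bigr]\le C_p\norm{z(v)}^{-p},\qquad
\EE\bigl[\norm{G_{\xi^0}z}^{-p}\bigr]\le C_p\norm{z}^{-p}.
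\]
\end{lemma}
\begin{proof}
Complete $v^1$ to an orthonormal basis $v^1,w$ of $\spn\{v,x^0\}$. Then $v\wedge x^0$ equals $v^1\wedge w$ times a number of modulus at most one. Hence $\norm{z(v)\wedge\xi^0}\le\norm{z(v^1)}$. Similarly, $\norm{z\wedge\xi^0}=\norm{G_{\xi^0}z\wedge\xi^0}\le\norm{G_{\xi^0}z}$. Now $\norm{z\wedge\xi^0}=\norm{z}\dist(\xi^0,\RR z)$. This distance is the norm of a linear image of $x^0$, under a map with $\dim V-1\ge m$ singular values bounded below uniformly in $z\ne0$. Its negative moments of order $p<m$ are therefore uniformly bounded.
\end{proof}

\subsection{Volume Growth in the Unstable Directions}

Let $X_n:V_+\to V_+$ be given by $X_nu\coloneqq(\Pi_nu)_+$. The factor $q_0$ arises in the next lemma.

\begin{lemma}\label{lem:det}
On $\mathcal A_n$ the map $X_n$ is invertible, and $\EE\bigl[|\det X_n|^{-1};\mathcal A_n\bigr]\le q_0^n$.
\end{lemma}
\begin{proof}
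If $[\xi,\xi]<0$, then $[G_\xi z,G_\xi z]=[z,z]-[\xi,z]^2/[\xi,\xi]\ge[z,z]$. So on $\mathcal A_n$ we have $\norm{X_nu}^2\ge\norm{u}^2+\norm{(\Pi_nu)_-}^2$. Thus $X_n$ is invertible and $(\Pi_nu)_-=TX_nu$ for a map $T$ with $\norm{T}\le1$. Condition on $\xi^0,\dots,\xi^{n-1}$, write $\xi=\xi^n=z(g)$, and put
\[
a\coloneqq\norm{\xi_+}^2,\qquad s\coloneqq\norm{\xi_-}^2,\qquad w\coloneqq\scp{\xi_-}{T\xi_+},\qquad\text{so that } w^2\le as .
\]
The event $\mathcal A_{n+1}$ requires $s>a$, and
\[
X_{n+1}=\Bigl(I+\frac{\xi_+(\xi_+-T^*\xi_-)^*}{s-a}\Bigr)X_n,\qquad
\frac{\det X_n}{\det X_{n+1}}=\frac{s-a}{s-w}.
\]
By the symmetry $\xi_-\mapsto-\xi_-$, it remains to show that
\begin{equation}\label{eq:sym}
\EE\Bigl[\frac{1-a/s}{1-w^2/s^2};\,s>a\Bigr]\le q_0 .
\end{equation}
Let $b\coloneqq\lambda_1-\lambda\ge\delta$. Then $a\ge bg_1^2$ and $s\le(1-b)\norm{g_-}^2$. The integrand in \eqref{eq:sym} is at most one. For $d=3$ we have $\dim V_-=1$ and $\PP(s\le a)\ge\frac2\pi\arcsin\sqrt b\ge b/2$, which proves \eqref{eq:sym}.

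Let $d\ge4$. Since $w^2/s^2\le a/s<1$, the integrand is at most $1-a/s+w^2/s^2$. Condition also on $\xi_+$, and let $j$ range over the coordinates of $V_-$. Averaging over the signs of these coordinates gives
\[
\EE[w^2/s^2;\,s>a]\le\max_j\EE[a\xi_j^2/s^2;\,s>a].
\]
Gaussian integration by parts for the Lipschitz function $g_j\mapsto g_j\min\{1,a/s\}$ yields
\[
\EE[a\xi_j^2/s^2;\,s>a]=\tfrac12\EE\bigl[(1-g_j^2)\min\{1,a/s\}\bigr].
\]
Given $\xi_+$, the expectation in \eqref{eq:sym} is thus at most $1-\min_j\EE[\frac12(1+g_j^2)\min\{1,a/s\}]$. We now insert
\[
\min\{1,a/s\}\ge\frac{bg_1^2}{bg_1^2+(1-b)\norm{g_-}^2}.
\]
The resulting bound does not depend on $j$, and we average it over $\xi_+$. Under the probability weight $\frac12(1+g_j^2)g_1^2$, the means of $g_1^2$ and $\norm{g_-}^2$ are $3$ and $\dim V_-+1\le d-1$. By Jensen's inequality, the left side of \eqref{eq:sym} is at most
\[
1-\frac{b}{3b+(1-b)(d-1)}\le1-\frac{b}{d-1}\le q_0 .\qedhere
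\]
\end{proof}

Next, we pass from volumes to individual vectors.

\begin{lemma}\label{lem:vector}
For $0<p<m$ there is $C$ such that
\[
f_n\coloneqq\sup_{z\in V,\ \norm{z}=1}\EE\bigl[\norm{\Pi_nz}^{-p};\mathcal A_n\bigr]\le Cq_0^{np/m},\qquad n\ge0 .
\]
\end{lemma}
\begin{proof}
Take the $\xi^k$ Gaussian, fix a unit vector $z$, and put $z'\coloneqq G_{\xi^0}z$ and $z''\coloneqq G_{\xi^1}z'$. We claim that $(\xi^0,\xi^1)\mapsto z''\in V$ is a submersion almost everywhere.

If $[\xi^0,z]\ne0$, the derivative of $\xi^0\mapsto z'$ is a nonzero multiple of the identity plus a map of rank at most one. Differentiating $[z',z'-z]=0$ shows that its range is the hyperplane $\{[\,\cdot\,,2z'-z]=0\}$. Likewise, varying $\xi^1$ produces the hyperplane $\{[\,\cdot\,,2z''-z']=0\}$. A general variation satisfies $[\dot z'',2z''-z']=[z'',\dot z']$. So the derivative is onto unless $z''$ is a multiple of $2z'-z\neq0$. As $[z'',\xi^1]=0$, this forces $z''=0$ or $[2z'-z,\xi^1]=0$. Both events are null, which proves the claim.

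Given $\beta>0$, choose a compact set $\mathcal K$ of submersion points with probability at least $1-\beta$. In local charts a submersion is a coordinate projection. Hence the law of $z''$, restricted to the event $\mathcal K$, has bounded support and bounded density. The same set works, with uniform bounds, for all unit vectors near $z$. By compactness, the bounds can be taken independent of $z$. By H\"older's inequality and Lem.~\ref{lem:negative} with an exponent in $(p,m)$, we can fix $\beta$ so that $\EE[\norm{z''}^{-p};\mathcal K^c]\le1/8$ for all $z$.

Form $\Pi_n'$, $X_n'$ and $\mathcal A_n'$ from $\xi^2,\dots,\xi^{n+1}$, and condition on these vectors. On $\mathcal A_n'$, integrating first over $z''_+$ gives
\[
\PP\bigl(\norm{\Pi_n'z''}\le t,\ \mathcal K\bigr)\le Ct^m/|\det X_n'|,\qquad t>0 .
\]
As $p<m$, this implies $\EE[\norm{\Pi_n'z''}^{-p};\mathcal K]\le C|\det X_n'|^{-p/m}$. Lem.~\ref{lem:det} and Jensen's inequality now give
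\[
f_{n+2}\le Cq_0^{np/m}+f_n/8 .
\]
Since $q_0\ge1/2$ and $f_0,f_1<\infty$, the assertion follows by induction.
\end{proof}

\subsection{The Global Rate}

We transfer Lem.~\ref{lem:vector} to the nonlinear iteration.

\begin{proposition}\label{prop:saddle}
Let $\varrho\in(q_0,1)$. There are $p\in(0,m)$ and $C$ such that, for all sufficiently small $\eta>0$ and all unit $v$ with $|\rho(v)-\lambda|\le\eta$,
\[
\PP_v(\rho_k\le\lambda+\eta)\le C\varrho^k\norm{z(v)}^{-p},\qquad k\ge0 .
\]
\end{proposition}
\begin{proof}
Choose $p<m$ with $q_0^{p/m}<\varrho$, and then $n\ge1$ with $f_n<\varrho^n$. It suffices to prove, for small $\eta$ and all $v$ as above with $z(v)\ne0$, that
\begin{equation}\label{eq:block}
\EE_v[Y]\le\varrho^n,\qquad
Y\coloneqq\frac{\norm{z(v)}^p}{\norm{z(v^n)}^p}\,\mathbf 1_{\{\rho_n\le\lambda+\eta\}} .
\end{equation}
Indeed, \eqref{eq:block} can be iterated, and $\norm{z(v^k)}\le1$.

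Suppose that \eqref{eq:block} fails for pairs $(v_j,\eta_j)$ with $\eta_j\to0$. We may assume $v_j\to v_\infty$ and $z(v_j)/\norm{z(v_j)}\to z_\infty$. Define the corresponding variables $Y_j$ with common directions. They are uniformly integrable by Lem.~\ref{lem:negative} with an exponent in $(p,m)$.

If $z(v_\infty)\ne0$, then $r(v_\infty)=Bv_\infty\ne0$. By \eqref{eq:basic}, $Y_j\to0$ almost surely.

Let $z(v_\infty)=0$. Outside $\mathcal A_n$, almost surely $\rho(x^k)>\lambda$ for some $k<n$, so again $Y_j\to0$. To treat $\mathcal A_n$, fix a unit vector $x$ with $h\coloneqq-\scp{x}{Bx}>0$ and consider unit vectors $v$ with $z=z(v)\to0$. For all $t$,
\[
\scp{v+tx}{B(v+tx)}\le\scp{v}{Bv}+\scp{x}{Bv}^2/h=O(\norm{z}^2),
\]
while $\norm{v+tx}$ stays bounded below because $x\notin\ker B$. Hence the new objective value is $\lambda+O(\norm{z}^2)$. By \eqref{eq:line}, the step is $t=\scp{x}{Bv}/h+O(\norm{z}^2)$. So the next iterate $v'$ satisfies $z(v')=G_{z(x)}z+O(\norm{z}^2)$. Applying this $n$ times shows that $Y_j\to\norm{\Pi_nz_\infty}^{-p}$ almost surely on $\mathcal A_n$.

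In both cases $\lim_j\EE[Y_j]\le f_n<\varrho^n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}\,(i)]
Fix $\varrho\in(q_0,1)$, so $\varrho>1/2$. Choose $\eta>0$ so small that Prop.~\ref{prop:saddle} applies to all eigenvalues in $(\lambda_d,\lambda_1)$, the bands $[\lambda-\eta,\lambda+\eta]$ around distinct eigenvalues are disjoint, and
\[
\PP(\rho(x^0)\le\lambda_d+\eta)\le\tfrac12,\qquad 1-\frac{\delta-\eta}{d-1}\le\varrho .
\]
The bands and the gaps between them divide $[\lambda_d,\lambda_1]$ into fewer than $2d$ intervals. We claim that each of these intervals $\mathcal I$, except the top band, satisfies
\begin{equation}\label{eq:stay}
\PP\bigl((\rho_k)_k\text{ enters }\mathcal I\text{ at time }i,\ \rho_j\in\mathcal I\bigm|v^0,\dots,v^{i-1}\bigr)\le C\varrho^{j-i},\qquad 0\le i\le j .
\end{equation}
For the bottom band, this follows from the choice of $\eta$. In a gap we have $\norm{r^k}\ge\eta$. By \eqref{eq:basic}, each step then gains a fixed amount with conditional probability at least $3/4$. Only boundedly many such gains fit into the gap, so \eqref{eq:stay} holds even with $1/2$ in place of $\varrho$.

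For the band around $\lambda\in(\lambda_d,\lambda_1)$, entrance at time $i\ge1$ implies $\norm{z(v^{i-1})}^2\ge|\rho_{i-1}-\lambda|\ge\eta$. By Lem.~\ref{lem:negative}, the conditional expectation of $\norm{z(v^i)}^{-p}$ is then bounded. For $i=0$ it is finite because $v^0$ is uniform and $p<\dim V$. Prop.~\ref{prop:saddle} gives \eqref{eq:stay}.

The monotone sequence $\rho_0,\dots,\rho_k$ can be assigned to the intervals in at most $(k+2)^{2d}$ ways. For each assignment, multiply the bounds \eqref{eq:stay} and use \eqref{eq:local} for the time spent in the top band. This yields $\EE[\varepsilon_k]\le C(k+2)^{2d}\varrho^k$. Since $\varrho>q_0$ was arbitrary, the proof is complete.
\end{proof}

The dependence on $d$ and $\delta$ is necessary for every size of the gap.

\begin{proposition}\label{prop:lower}
Let $d\ge5$, $\lambda_2=\lambda_1-\delta$ and $\lambda_3=\dots=\lambda_d=\lambda_1-1$. Then
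\[
\liminf_{k\to\infty}\EE[\varepsilon_k]^{1/k}\ge\Bigl(1-\frac{\delta}{d-4}\Bigr)^2 .
\]
\end{proposition}
\begin{proof}
Represent iterates near $u_1$ as multiples of $u_1+w$ with $w\perp u_1$, and put $D\coloneqq\lambda_1I-M$. The random plane is spanned by $u_1+w$ and $y\coloneqq g-g_1(u_1+w)$, a Gaussian vector in $u_1^\perp$ with covariance $I+ww^*$. For small $w$, the leading Ritz value is simple. The next iterate $w'$ is therefore a smooth function of $w$ and $y/\norm{y}$, and \eqref{eq:line} gives
\[
w'=w-\frac{\scp{y}{Dw}}{\scp{y}{Dy}}\,y+O(\norm{w}^2).
\]
Hence $\varphi(w)\coloneqq\EE[w_2']$ is continuously differentiable near $0$, with
\[
\partial_2\varphi(0)=1-\EE\Bigl[\frac{\delta g_2^2}{\scp{g}{Dg}}\Bigr]\ge1-\frac{\delta}{d-4}.
\]
By reflection symmetry, $\varphi$ vanishes on $\{w_2=0\}$. So for $0<q<\partial_2\varphi(0)$ we have $\EE|w_2'|\ge q|w_2|$ on a small sublevel set of $\varepsilon$. This set is invariant and contains $v^0$ with positive probability. On it $\varepsilon\ge\delta w_2^2/2$, and Jensen's inequality gives $\EE[\varepsilon_k]\ge cq^{2k}$.
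\end{proof}

\section{Rates That Are Uniform in the Spectrum}\label{sec:uniform}

Fix a tolerance $\tau\in(0,1]$. We bound the entrance time $T\coloneqq\inf\{k:\varepsilon_k\le\tau\}$ without using a spectral gap. Put
\[
L\coloneqq d/\tau,\qquad \ell\coloneqq C_0\log L,\qquad N\coloneqq\lceil L\ell^{14}\rceil+1,\qquad \pi_0\coloneqq\frac1{100N}.
\]
Here $C_0$ is a large absolute constant. It makes $1/\ell$ and $(\log N)/\ell$ as small as needed, uniformly in $L\ge3$. The constants hidden in $\lesssim$ and $O(\cdot)$ are absolute and do not depend on $C_0$. For $x$ uniform on $\sphere^{d-1}$, the law of $\rho(x)$ has no atoms. We define $\mu_*$ by $\PP(\rho(x)\ge\mu_*)=\pi_0$.

\subsection{One-Step Estimates}

A single step converts a residual into a component along $u_1$.

\begin{lemma}\label{lem:seed}
For every unit vector $v$ and $s>0$,
\[
\PP_v\bigl(\varepsilon_1>\tau,\ \tau|\alpha_1|<s(\norm{r^0}+\rho_1-\rho_0)\bigr)\lesssim\sqrt{Ls}.
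\]
\end{lemma}
\begin{proof}
Let $x^0=g/\norm{g}$ and write $v=\alpha_0u_1+\bar v$, $g=g_1u_1+\bar g$. We may assume $\bar v\ne0$. Orthonormalize $\bar v,\bar g$ to $e,y$. Then $y$ is uniform on the unit sphere of $\{u_1,e\}^\perp$, a space that contains $r(e)$. Choose, as a function of $\bar g$, a unit maximizer of $\rho$ on $\spn\{e,y\}$,
\[
z=c_1\bar v+c_2\bar g=e\cos\varphi+y\sin\varphi .
\]
Put $H\coloneqq c_1\alpha_0+c_2g_1$. The vector $z+Hu_1$ lies in $\spn\{v,g\}$, and the projection of $v^1$ onto $u_1^\perp$ lies in $\spn\{e,y\}$. Therefore
\begin{equation}\label{eq:sandwich}
(1-\alpha_1^2)\,\varepsilon(z)\le\varepsilon_1\le\varepsilon(z)/(1+H^2).
\end{equation}
If $\varepsilon_1>0$, this gives $|\alpha_1|\ge\min\{1,|H|\}/\sqrt2$.

The compression of $M$ to $\spn\{e,y\}$ has spectral width at most one. Hence $|\scp{y}{r(e)}|$ and $\varepsilon(e)-\varepsilon(z)$ are at most $|\sin\varphi|$. Using \eqref{eq:sandwich} and $\varepsilon_0\le\varepsilon(e)$, we get
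\[
\rho_1-\rho_0\le|\alpha_1|+|\sin\varphi|,\qquad
\norm{r^0}\le\norm{(M-\rho(e)I)v}\le|\alpha_0|+\norm{r(e)}.
\]
Since $|\sin\varphi|\le|c_2|\norm{\bar g}$ and $1\le|c_1|+|c_2|\norm{\bar g}$, we also have
\[
a\coloneqq|\alpha_0|+|\sin\varphi|\le(1+2\norm{\bar g})\max\{|c_1\alpha_0|,|c_2|\}.
\]
Let $0<t\le1/2$. For all real $b,b'$, the Gaussian density gives $\PP(|b+b'g_1|<t\max\{|b|,|b'|\})\lesssim t$. Thus, outside an event of probability $O(t\sqrt d)$, we have both $|H|\ge ta$ and $|\scp{y}{r(e)}|\ge t\norm{r(e)}$. If also $\varepsilon_1>0$, then $|\alpha_1|\ge ta/\sqrt2$ and
\[
\norm{r^0}+\rho_1-\rho_0\le a/t+a+|\alpha_1|\le3|\alpha_1|/t^2 .
\]
Take $t=\sqrt{3s/\tau}$. If this exceeds $1/2$, the assertion is trivial.
\end{proof}

Random directions alone lift the objective slightly above $\mu_*$.

\begin{lemma}\label{lem:quantile}
If $\mu_*\le\lambda_1-\tau$, there is $\nu_0\ge1/(16L\ell^2)$ with
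\[
\PP(\rho(x)\ge\mu_*+2\nu_0)\ge\pi_0/10,\qquad \EE|\rho(x)-\mu_*|\lesssim\ell^3\nu_0/\tau .
\]
\end{lemma}
\begin{proof}
We use the standard Bernstein bound for a symmetric matrix $H$, cf.~\cite[Sec.~2.4, Ex.~2.12]{BLM},
\begin{equation}\label{eq:bernstein}
\PP\bigl(|\scp{g}{Hg}-\tr H|>2\norm{H}_F\sqrt\ell+2\norm{H}\ell\bigr)\le2e^{-\ell}.
\end{equation}
Let $H\coloneqq M-\mu_*I$, $Q(g)\coloneqq\scp{g}{Hg}$, $\phi\coloneqq\norm{H}_F\ge1/2$ and $\nu_0\coloneqq\tau\phi/(8d\ell^2)$. Each sign of $Q$ has probability greater than $2e^{-\ell}$, so $|\tr H|\le2\phi\sqrt\ell+2\ell$. Hence $\EE|\rho(x)-\mu_*|=\EE|Q|/d\lesssim\phi\ell/d$, which is the second assertion. By \eqref{eq:bernstein}, $\PP(\norm{g}^2>d\ell)\le2e^{-\ell}$. For the first assertion it is thus enough to show that
\begin{equation}\label{eq:shift}
\PP\bigl(Q\ge\tau\phi/(4\ell)\bigr)\ge0.15\,\pi_0-4e^{-\ell}.
\end{equation}

Suppose $\phi\le\ell$. For every $t$ we have $\PP(g_1^2\ge t+1)\ge0.15\,\PP(g_1^2\ge t)$. This follows from $\PP(g_1^2\ge2)>0.15$ for $t\le1$ and by comparing densities for $t\ge1$. Conditioning on the other coordinates gives $\PP(Q\ge\lambda_1-\mu_*)\ge0.15\,\pi_0$, and \eqref{eq:shift} follows.

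Suppose $\phi>\ell$, and let $g'$ be an independent copy of $g$. By \eqref{eq:bernstein} for $H^2$ and $H$, the conditions
\[
Q(g)\ge0,\qquad \scp{g'}{Hg}\ge\norm{Hg}\ge\phi/2,\qquad Q(g')\ge-8\phi\sqrt\ell
\]
hold together with probability at least $0.15\,\pi_0-4e^{-\ell}$. They imply that $Q\ge\phi/(4\ell)$ at the standard Gaussian vector $\sqrt{1-\ell^{-2}}\,g+g'/\ell$.
\end{proof}

\subsection{Separation of Mirrored Runs}

In this subsection, let $\mu_*\le\lambda_1-\tau$. We call a unit vector $v$ \emph{admissible} if $\rho(v)\ge\mu_*+\nu_0$ and $\varepsilon(v)>\tau$. Fix such a vector and set
\[
\mu\coloneqq\rho(v),\quad \nu\coloneqq\mu-\mu_*,\quad B\coloneqq M-\mu I,\quad b_i\coloneqq\lambda_i-\mu,\quad
h(x)\coloneqq\mu-\rho(x),\quad \psi\coloneqq\frac1{\max\{h,\nu\}}.
\]
Then $\PP(h(x)<\nu)=\pi_0$. As $\psi$ is even in every coordinate, $K\coloneqq\EE[\psi(x)xx^*]$ is diagonal. We denote its entries by $K_i$ and put $\bar K\coloneqq\EE[\psi]/d$ and $\norm{y}_K^2\coloneqq\scp{y}{Ky}$.

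\begin{lemma}\label{lem:K}
We have $2\ell\bar K\ge K_1\ge\dots\ge K_d$, and $K_i\ge\bar K$ whenever $b_i\ge0$. Moreover, $\bar K\min\{\nu,\varepsilon(v)\}\ge1/(L\ell^4)$.
\end{lemma}
\begin{proof}
Let $i<j$ and obtain $x'$ from $x$ by exchanging these two coordinates. Then $(x_i^2-x_j^2)(\psi(x)-\psi(x'))\ge0$, and taking expectations gives $K_i\ge K_j$. Let $b_i\ge0$. For a fixed direction of $x-x_iu_i$, the function $\psi$ is nondecreasing in $x_i^2$. This direction is independent of $x_i$, so $K_i\ge\EE[\psi]\,\EE[x_i^2]=\bar K$.

Since $1\le\psi\le1/\nu_0$, we have $\bar K\ge1/d$ and
\[
K_1\le\ell\bar K+\PP(x_1^2>\ell/d)/\nu_0\le\ell\bar K+2e^{-\ell/2}/\nu_0\le2\ell\bar K .
\]
Clearly $\bar K\varepsilon(v)\ge1/L$. Finally, $\EE[1/\psi]\le\nu+\EE|\rho(x)-\mu_*|\le\ell^4\nu/\tau$ by Lem.~\ref{lem:quantile}, and Jensen's inequality gives $\bar K\nu\ge1/(L\ell^4)$.
\end{proof}

Define
\[
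\theta\coloneqq\ell^{-9}\min\{\nu,\varepsilon(v)\},\quad \eta\coloneqq\ell^{-6}\theta,\quad
\gamma\coloneqq\theta\min_{b_i\ge\theta}K_i,\quad n\coloneqq\lceil\ell/\gamma\rceil .
\]
Let $P_+$ project onto the coordinates with $b_i\ge\theta$, which include the first, and let $P_-\coloneqq I-P_+$. By Lem.~\ref{lem:K}, $\theta K_i\ge\gamma$ on the former coordinates and $\theta K_i\le\gamma$ on the latter. Also
\[
\gamma\le\ell^{-9},\qquad n<N,\qquad \theta\ge1/N,\qquad n\theta K_1\le4\ell^2 .
\]
Write $h_k\coloneqq h(x^k)$ and $\psi_k\coloneqq\psi(x^k)$. The next lemma is the only concentration estimate needed for the coupling.

\begin{lemma}\label{lem:chernoff}
Let $p^k,y^k\in\RR^d$ and $R_k>0$ be functions of $x^0,\dots,x^{k-1}$. Suppose that $R_k$ is nondecreasing, $\norm{y^k}^2\le\theta R_k$, and $|p_i^k|\ge|y_i^k|$ for all $i$. With probability at least $1-2n^2e^{-\ell}$, the sums over all intervals in $\{0,\dots,n-1\}$ satisfy
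\begin{align*}
\textstyle\sum\psi_k\scp{x^k}{p^k}^2&\ge\textstyle\sum\norm{y^k}_K^2-7\ell^{-3}R_n,\\
\textstyle\sum\psi_k\scp{x^k}{y^k}^2&\le\textstyle\sum\norm{y^k}_K^2+7\ell^{-3}R_n\le5\ell^2R_n .
\end{align*}
\end{lemma}
\begin{proof}
Omitting the index $k$ and reading $0/0$ as $0$, put
\[
Y\coloneqq\frac{\psi\scp{x}{y}^2}{R},\qquad
Y'\coloneqq\frac{\psi\scp{x}{p}^2}{R}\cdot\frac{\sum_ix_i^2y_i^2}{\sum_ix_i^2p_i^2}\le\frac{\psi\scp{x}{p}^2}{R}.
\]
Then $0\le Y\le\theta/\nu\le\ell^{-9}$. Average first over the signs of the $x_i$, and recall that the fourth moment of a Rademacher sum is at most three times its squared variance. This shows that $Y$ and $Y'$ have conditional mean $\bar Y\coloneqq\norm{y}_K^2/R$, and conditional second moments at most $\ell^{-9}\bar Y$ and $3\ell^{-9}\bar Y$, respectively.

Hence $\exp(\ell^4(Y-\bar Y))$ and $\exp(\ell^4(\bar Y-Y'))$ have conditional expectation at most $\exp(3\bar Y/(2\ell))$. Since $\sum\bar Y\le4\ell^2$, Markov's inequality shows that each of $\sum(Y-\bar Y)$ and $\sum(\bar Y-Y')$ exceeds $7\ell^{-3}$ on a given interval with probability at most $e^{-\ell}$. Take a union bound over the intervals, and restore the nondecreasing weights $R_k$ by summation by parts.
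\end{proof}

We can now show that, with constant probability, the objective or the residual increases before the residual becomes very small.

\begin{proposition}\label{prop:escape}
Let $v$ be admissible with $\alpha\coloneqq\scp{v}{u_1}\ne0$, and put $r_*\coloneqq\theta|\alpha|/N$. Let $\sigma$ be the first $k$ with $\norm{r^k}<r_*$, $\rho_k>\mu+\eta$, or $k=n$. Then $\sigma\ge1$ and
\[
\PP_v\bigl(\rho_\sigma>\mu+\eta\ \text{ or }\ \norm{r^\sigma}\ge e^{\ell/2}|\alpha|\bigr)\ge2/5 .
\]
\end{proposition}
\begin{proof}
We have $\sigma\ge1$ because $\norm{r^0}\ge\varepsilon(v)|\alpha|$. Start two runs at $v$ and $v-2\alpha u_1$ with the same directions. Freeze each run, that is, keep it constant, once its residual norm is below $r_*$. Say that a run \emph{fails} if, at time $n$, its objective is at most $\mu+\eta$ and its residual norm is below $e^{\ell/2}|\alpha|$. If the first run does not fail, the event in the statement occurs. The reflection in $u_1^\perp$ commutes with $M$ and preserves the law of the directions, so the runs fail with equal probability. It therefore suffices to show that both fail with probability at most $1/5$.

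As long as $h_k\ge\nu$, represent the runs without normalization as
\[
w^{k+1}=w^k+t_kx^k,\qquad \tilde w^{k+1}=\tilde w^k+\tilde t_kx^k .
\]
Keep these vectors constant if some $h_k<\nu$ occurs. We work on the event that $h_k\ge\nu$ for all $k<n$ and that the seven applications of Lem.~\ref{lem:chernoff} below succeed. Its probability is at least $0.99-14n^2e^{-\ell}\ge4/5$. Assume that both runs fail. Then $\psi_k=1/h_k$, and $\kappa_k\coloneqq\rho(w^k)-\mu$ and $\tilde\kappa_k\coloneqq\rho(\tilde w^k)-\mu$ lie in $[0,\eta]$ for $k\le n$. We derive a contradiction. Sums run over $0\le k<n$ unless indicated otherwise.

\emph{Step 1: the norms stay bounded.}
By \eqref{eq:line}, whether or not the run is frozen,
\begin{equation}\label{eq:run}
\scp{x^k}{(B-\kappa_{k+1}I)w^{k+1}}=O(r_*\norm{w^k}),\qquad
\kappa_{k+1}-\kappa_k=\frac{t_k^2(h_k+\kappa_{k+1})}{\norm{w^k}^2}.
\end{equation}
Hence $\sum t_k^2h_k/\norm{w^k}^2\le\eta$. Lem.~\ref{lem:chernoff} with $y^k=\sqrt\theta\,w^k/\norm{w^k}$ and $R_k=1$ gives $\sum\psi_k\scp{x^k}{w^k}^2/\norm{w^k}^2\le5\ell^2/\theta$. By the Cauchy--Schwarz inequality,
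\[
\sum\Bigl|\frac{\norm{w^{k+1}}^2}{\norm{w^k}^2}-1\Bigr|\le2\sqrt{5\ell^2\eta/\theta}+\eta/\nu\lesssim\ell^{-2}.
\]
It follows that
\begin{equation}\label{eq:norms}
\tfrac12\le\norm{w^k}\le2,\qquad \sum t_k^2h_k\le4\eta,\qquad \sum\psi_k\scp{x^k}{w^{k+1}}^2\lesssim\ell^2/\theta .
\end{equation}
The same holds for the second run.

\emph{Step 2: the difference evolves almost linearly.}
Put $e^k\coloneqq w^k-\tilde w^k$, $\beta_k\coloneqq t_k-\tilde t_k$ and $\zeta_k\coloneqq\scp{x^k}{Be^{k+1}}$. Then
\[
e^0=2\alpha u_1,\qquad e^{k+1}=e^k+\beta_kx^k,\qquad \beta_k=\psi_k\bigl(\scp{x^k}{Be^k}-\zeta_k\bigr).
\]
With $\omega_k\coloneqq(1+2\gamma)^{-k}$, define
\[
F_k^\pm\coloneqq\omega_k\theta\norm{P_\pm e^k}^2,\qquad
E_k\coloneqq\omega_k\sum_{j<k}\beta_j^2h_j,\qquad
S_k\coloneqq\max_{j\le k}\,(F_j^++F_j^-+E_j),
\]
and $S\coloneqq S_n\ge4\theta\alpha^2$. Since $\omega_k\beta_k^2h_k=(1+2\gamma)E_{k+1}-E_k$ and $n\gamma\le2\ell$,
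\begin{equation}\label{eq:energy}
\sum\omega_k\beta_k^2h_k\lesssim\ell S .
\end{equation}
Let $D_k\coloneqq\max_{j\le k}|\kappa_j-\tilde\kappa_j|$. Subtract the second identities in \eqref{eq:run} for the two runs and sum. By \eqref{eq:norms},
\begin{align*}
D_k&\lesssim\sum_{j<k}\bigl(|\beta_j|(|t_j|+|\tilde t_j|)h_j+\tilde t_j^2D_k+\tilde t_j^2h_j\norm{e^j}\bigr)\\
&\lesssim\sqrt{\eta S/\omega_k}+(\eta/\nu)D_k+\eta\sqrt{S/(\theta\omega_k)} .
\end{align*}
Thus $\omega_kD_k^2\lesssim\eta S$. The first identity in \eqref{eq:run} gives
\[
\zeta_k=\kappa_{k+1}\bigl(\scp{x^k}{e^k}+\beta_k\bigr)+(\kappa_{k+1}-\tilde\kappa_{k+1})\scp{x^k}{\tilde w^{k+1}}+O(r_*).
\]
Apply Lem.~\ref{lem:chernoff} with $y^k=\theta\sqrt{\omega_k}\,e^k$ and $R_k=S_k$, and use \eqref{eq:norms} and \eqref{eq:energy}. We obtain
\begin{equation}\label{eq:forcing}
\sum\omega_k\psi_k\zeta_k^2\lesssim\frac{\eta^2\ell^2S}{\theta^2}+\frac{\eta^2\ell S}{\nu^2}+\frac{\eta\ell^2S}{\theta}+\frac{nr_*^2}{\nu}\lesssim\ell^{-4}S .
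\end{equation}
In particular, $\sum\omega_k\psi_k\scp{x^k}{Be^k}^2\lesssim\ell S$.

The quantity $\scp{e^k}{Be^k}$ is initially positive, and its increments are $\beta_k^2h_k+2\beta_k\zeta_k\ge\frac12\beta_k^2h_k-2\psi_k\zeta_k^2$. Therefore $W_k\coloneqq\omega_k\scp{P_+e^k}{BP_+e^k}$ satisfies
\begin{equation}\label{eq:W}
W_k\ge F_k^+,\qquad W_k\ge\omega_k\scp{e^k}{Be^k}-F_k^-\ge\tfrac12E_k-F_k^--O(\ell^{-4}S).
\end{equation}

\emph{Step 3: the drift of the two spectral parts.}
Put $f_\pm^k\coloneqq\ell\theta\sqrt{\omega_k}\,P_\pm e^k$ and $p_\pm^k\coloneqq f_\pm^k\pm\ell^{-1}\sqrt{\omega_k}\,Be^k$. Omitting $k$, we have the identity
\[
\pm2\theta\omega\beta\scp{x}{P_\pm e}
=\psi\scp{x}{p_\pm}^2-\psi\scp{x}{f_\pm}^2-\ell^{-2}\omega\psi\scp{x}{Be}^2\mp2\ell^{-1}\sqrt\omega\,\psi\zeta\scp{x}{f_\pm}.
\]
Define $y_-\coloneqq(1-\ell^{-2})f_-$. Define $y_+$ in the range of $P_+$, with nonnegative coordinates, by
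\[
(y_+)_i^2\coloneqq(f_+)_i^2+2\min\{1,S_k/W_k\}\,\omega\theta b_ie_i^2\qquad(b_i\ge\theta),
\]
where the minimum is $1$ if $W_k=0$. In both cases $|(p_\pm)_i|\ge|(y_\pm)_i|$ for all $i$. Also, $\norm{y_\pm}^2$ and $\norm{f_\pm}^2$ are at most $2\ell^2\theta S_k$. We apply Lem.~\ref{lem:chernoff} with $R_k=2\ell^2S_k$, using the lower bound for $(p_\pm,y_\pm)$ and the upper bound for $f_\pm$. The latter also gives $\sum\psi\scp{x}{f_\pm}^2\lesssim\ell^4S$. By \eqref{eq:forcing} and the Cauchy--Schwarz inequality, the absolute values of the last two terms of the identity sum to $O(S/\ell)$. So on every interval,
\begin{equation}\label{eq:drift}
\sum\pm2\theta\omega_k\beta_k\scp{x^k}{P_\pm e^k}\ge\sum\bigl(\norm{y_\pm^k}_K^2-\norm{f_\pm^k}_K^2\bigr)-O(S/\ell).
\end{equation}
By the choice of $\gamma$, the summands on the right are at least $-2\gamma F_k^-$ for the lower sign, and at least $2\gamma\min\{W_k,S_k\}$ for the upper sign. On the other hand,
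\[
(1+2\gamma)(F_{k+1}^\pm-F_k^\pm)=-2\gamma F_k^\pm+2\theta\omega_k\beta_k\scp{x^k}{P_\pm e^k}+\theta\omega_k\beta_k^2\norm{P_\pm x^k}^2 .
\]
The last terms are nonnegative and sum to $O(\ell^{-8}S)$ by \eqref{eq:energy}. As $F_0^-=0$, \eqref{eq:drift} yields, for all $j\le j'\le n$,
\begin{equation}\label{eq:F}
F_j^-\lesssim S/\ell,\qquad
(1+2\gamma)(F_{j'}^+-F_j^+)\ge2\gamma\sum_{k=j}^{j'-1}\bigl(\min\{W_k,S_k\}-F_k^+\bigr)-O(S/\ell).
\end{equation}
By \eqref{eq:W}, the summands in \eqref{eq:F} are nonnegative and at least $\frac12E_k-F_k^+-O(S/\ell)$.

\emph{Step 4: the runs separate.}
We claim that $W_n\ge S/100$. Otherwise, \eqref{eq:W} and \eqref{eq:F} give $E_n<S/5$ and $F_k^+\le S/50$ for all $k$. Then $E_j\ge0.9\,S$ for some $j$, by the definition of $S$. Let $j'>j$ be the first index with $E_{j'}<S/5$. Since $E_{k+1}\ge(1-2\gamma)E_k$, we have $2\gamma\sum_{k=j}^{j'-1}E_k\ge0.7\,S$. For $j\le k<j'$, the summands in \eqref{eq:F} are at least $E_k/4$. Hence $F_{j'}^+\ge S/10$, which contradicts $F_{j'}^+\le S/50$. This proves the claim.

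As $\norm{B}\le1$ and $1/\omega_n\ge e^{1.9\ell}$, it follows that $\norm{P_+e^n}^2\ge\theta\alpha^2e^{1.9\ell}/25$. One of the two normalized iterates at time $n$ has a $P_+$-component of norm at least $\norm{P_+e^n}/4$. Its residual norm is at least
\[
(\theta-\eta)\norm{P_+e^n}/4\ge\theta^{3/2}e^{0.95\ell}|\alpha|/40\ge e^{\ell/2}|\alpha|.
\]
So this run does not fail, which is the desired contradiction.
\end{proof}

\subsection{Entrance Time and Uniform Rates}

The following tail bound replaces the spherical cap estimate of \cite[Prop.~2.5]{BM}.

\begin{theorem}\label{thm:tail}
There is an absolute constant $c>0$ such that, for all $\tau\in(0,1]$ and $L=d/\tau$,
\[
\PP(\varepsilon_k>\tau)\le2\exp\Bigl(-\frac{ck}{L\log^{30}L}\Bigr),\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
If $\mu_*>\lambda_1-\tau$, then $\PP(T>k)\le(1-\pi_0)^k$, which suffices. Let $\mu_*\le\lambda_1-\tau$. For admissible $v$ with $r(v)\ne0$, define
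\[
\Phi(v)\coloneqq\frac2\ell\log\frac1{\norm{r(v)}}+2\ell^{15}\log\frac{\varepsilon(v)}{\tau(\rho(v)-\mu_*)} .
\]
Both terms are nonnegative. The second is at most $\ell^{16}$ and does not increase along the iteration.

Starting at such a $v$, form a \emph{block} of at most $N$ steps. Take one step to $v'$. If $\varepsilon(v')>\tau$, continue until the time $\sigma$ of Prop.~\ref{prop:escape}, applied to $v'$. Call the endpoint $v''$. Let $\mathcal S$ be the event of that proposition, together with the event $\varepsilon(v')\le\tau$. Then $\PP(\mathcal S)\ge2/5$.

Let $\chi$ be the largest number in $[0,1]$ such that $\tau|\alpha_{k+1}|\ge\chi\norm{r^k}$ for all $k<N$ with $\varepsilon_{k+1}>\tau$. Lem.~\ref{lem:seed} gives $\PP(\chi<s)\lesssim N\sqrt{Ls}$. Hence $\chi>0$ almost surely, which justifies the use of Prop.~\ref{prop:escape}, and $\EE[(N/\chi)^{1/4}]\lesssim N^2$.

Suppose $\varepsilon(v'')>\tau$. Then $|\scp{v'}{u_1}|\ge\chi\norm{r(v)}$. The residual norm one step before $v''$ is at least $r_*$, so
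\[
\norm{r(v'')}\ge\chi r_*\ge(\chi/N)^2\norm{r(v)}.
\]
On $\mathcal S$, either $\norm{r(v'')}\ge e^{\ell/2}\chi\norm{r(v)}$, or the objective has gained $\ell^{-15}\min\{\rho(v')-\mu_*,\varepsilon(v')\}$ since $v'$. The latter lowers the second term of $\Phi$ by at least one. In all cases,
\[
\Phi(v'')-\Phi(v)\le\frac4\ell\log\frac N\chi-\mathbf 1_{\mathcal S}.
\]
The Cauchy--Schwarz and Jensen inequalities give
\[
\EE_v\bigl[e^{\Phi(v'')-\Phi(v)};\,\varepsilon(v'')>\tau\bigr]\le\bigl(O(N^2)\bigr)^{16/\ell}\bigl(\tfrac35+\tfrac25e^{-2}\bigr)^{1/2}\le0.9 .
\]
Repeating the block $j$ times, we obtain from the strong Markov property that
\begin{equation}\label{eq:admissible}
\PP_v(T>jN)\le e^{\ell^{16}}\norm{r(v)}^{-2/\ell}\,0.9^{\,j}.
\end{equation}

It remains to reach an admissible vector whose residual is not too small. Let $j\ge1$, $k=jN$ and $s=e^{-j}/(Lk^2)$. We claim that, with probability $1-O(e^{-j/1000})$, either $T\le k$ or some $v^i$ with $i\le k$ is admissible and satisfies $\norm{r^i}\ge s\nu_0/k$.

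If $\rho_0\ge\mu_*+\nu_0$, take $i=0$ and use $\PP(\tau|\alpha_0|<e^{-j}/L)\lesssim e^{-j}$. Otherwise, Lem.~\ref{lem:quantile} shows that $\rho_k\ge\mu_*+2\nu_0$ with probability at least $1-e^{-j/1000}$. Then some $i\le k$ has $\rho_i\ge\mu_*+\nu_0$ and $\rho_i-\rho_{i-1}\ge\nu_0/k$. The claim follows from Lem.~\ref{lem:seed}, applied to all $k$ steps with total failure probability $O(e^{-j/2})$.

Apply \eqref{eq:admissible} at the first such $i$. Since $(s\nu_0/k)^{-2/\ell}\le2e^{8j/\ell}$, we get $\PP(T>2jN)\lesssim e^{\ell^{16}-j/1000}$. Thus, for all $k\ge0$,
\[
\PP(T>k)\le\exp\bigl(2\ell^{16}-k/(2000N)\bigr).
\]
A probability does not decrease when raised to the power $1/(4\ell^{16})$. Therefore $\PP(T>k)\le2\exp(-k/(8000N\ell^{16}))$, and $N\ell^{16}\lesssim L\ell^{30}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}\,(ii) and \eqref{eq:gapfree}]
By \eqref{eq:local},
\[
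\EE[\varepsilon_k]\le\PP\bigl(\varepsilon_{\lceil k/2\rceil}>\delta/2\bigr)+\frac\delta2\Bigl(1-\frac{\delta}{2(d-1)}\Bigr)^{\lfloor k/2\rfloor}.
\]
Thm.~\ref{thm:tail} with $\tau=\delta/2$ gives (ii), after decreasing $c$. For \eqref{eq:gapfree}, let $\tau=C_1d\log^{31}(k)/k$ with a large absolute constant $C_1$. If $\tau>1$, there is nothing to prove. Otherwise $d/\tau\le k$, and Thm.~\ref{thm:tail} gives $\EE[\varepsilon_k]\le\tau+2k^{-cC_1}\le2\tau$.
\end{proof}

\section{Conclusions}

Saddle points do not worsen the worst-case asymptotic rate of the random-plane iteration. From a uniform start, the expected error decays with any factor larger than the optimal local factor $q_0$. The number of steps needed for a given accuracy is linear in the dimension up to logarithms, with or without a spectral gap. It remains open whether the factor $q_0$ can be combined with a prefactor that is polynomial in $d$, $\Delta/\delta$ and $k$. Our proofs use the sign symmetry of the directions in the eigenbasis, so they do not cover the generalized Rayleigh quotients of \cite{BMSS}.

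\end{document}
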